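\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Global minimizers and cohesive fracture]{On the global minimization of nonconvex nonsmooth energies with applications to cohesive fracture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the global minimization of least squares functionals with a nonconvex nonsmooth penalty composed with a linear operator. If the quadratic part, reduced to the penalized variables, is given by an M-matrix, the minimum can be reached within $\delta$ in time polynomial in the size of the data and in $\log(1/\delta)$. The admissible penalties include the non-Lipschitz $\ell^\tau$ quasi-norm. For cohesive fracture along a prescribed straight crack, this covers all mirror symmetric and all layered specimens, whereas the problem is strongly NP-hard for general inhomogeneous planar specimens. For the $\ell^\tau$ law under an opening load, we compute in polynomial time the instants at which the sites of the crack open. Between these instants the monotone scheme of Ghilli and Kunisch, restricted to the open sites, converges linearly to the global minimizer.
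\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the sum of a least squares term and a nonconvex nonsmooth function of a linear image of the unknown. We ask when a global minimizer of such a functional can be computed efficiently.

The usual penalties are the $\ell^\tau$ quasi-norm with $0<\tau<1$, the smoothly clipped absolute deviation (SCAD) and the minimax concave penalty (MCP). For each of them global minimization is strongly NP-hard in general \cite{CGWY,CGWWYY}, and most algorithms are therefore designed to find stationary points. Building on \cite{IK}, Ghilli and Kunisch \cite{GK} proposed a monotone reweighting scheme and proved that its cluster points are stationary for a regularized problem. They compared it with iterative thresholding through the values of the functional that the two methods reach, in particular on an M-matrix example, and they used it to simulate quasi-static cohesive fracture.

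Both uses concern the global minimum. The comparison does not tell how far either method is from it. The fracture evolution is defined by global minimization at each time, while the scheme may stop at another equilibrium. For the $\ell^\tau$ law the difference is essential: the unbroken state is a local minimizer under every load, so no local criterion determines when the crack opens.

We prove three results. First, the global minimum can be approximated to any number of digits in polynomial time, provided that the quadratic part reduces to an M-matrix and the second derivative of the penalty is piecewise concave (Theorem \ref{main}). No condition is imposed on the sign of the load, on the conditioning, or on the strength of the nonconvexity. The theorem applies to the M-matrix example of \cite{GK} and to all mirror symmetric or layered specimens. Second, for the $\ell^\tau$ law under an opening load we determine the globally minimizing evolution in continuous time (Theorem \ref{evol}). The opening times are computable in polynomial time, and once they are known the monotone scheme itself finds the global minimizer. Third, some condition on the material is necessary. For a general inhomogeneous planar specimen the problem is strongly NP-hard, although the crack is a single straight line known in advance (Theorem \ref{hard}).

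The first result rests on one inequality. We divide each axis into intervals that shrink geometrically towards the singular points of the penalty. On a product of such intervals the functional is convex up to a small fraction of its height above the \emph{global} minimum. The error is thus relative, and a fixed partition with polynomially many intervals suffices for exponentially small tolerances. Submodularity is then used to search among the exponentially many products.

We now describe the closest earlier work. The M-matrix condition makes the functional submodular \cite{T78}. Submodular functions of real variables can be minimized by discretization \cite{Ish,Bach,ALS}, at a cost polynomial in $1/\delta$ and in the magnitude of the data, hence exponential in the number of digits. Exact polynomial algorithms are known for M-matrices with the $\ell^0$ penalty \cite{AG,HGP}. They use the convexity of the problem on each support, which fails for $0<\tau<1$. For submodular quadratic functions on a box, a semidefinite relaxation is shown in \cite{BNW} to be exact in at most three variables and inexact in four. We know of no earlier bound polynomial in $\log(1/\delta)$ for the $\ell^\tau$ problem. The concavity of the second derivative of $|t|^\tau$ was used in \cite{HLMY} to show that local minimizers are nondegenerate and that each orthant contains at most one; see \cite{AZ} for related facts on cubic polynomials. Our hardness proof starts, like those in \cite{CGWY,CGWWYY}, from a double well formed by the penalty and a parabola. The additional task is to realize the couplings in a planar elastic body.

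Section \ref{sec2} contains the assumptions, the convexity estimate, the search procedure and the complexity bound. Section \ref{sec3} is devoted to fracture: subsection \ref{sub31} treats symmetric and layered specimens, subsection \ref{sub32} the evolution for the power law, and subsection \ref{sub33} general materials.

\section{Global minimization in polynomial time}\label{sec2}

\subsection{Assumptions}
Our problem is
\begin{equation}\label{P}
\min_{x\in\R^n} J(x)=\frac12|Ax-b|_2^2+\sum_{i=1}^r\phi_i\big((\Lambda x)_i\big),
\end{equation}
where $\operatorname{rank}A=n$, $\operatorname{rank}\Lambda=r$, and $A^*A$, $A^*b$, $\Lambda$ are rational. We assume
\[
\textbf{(M)}\qquad\text{the matrix } Q=\big(\Lambda(A^*A)^{-1}\Lambda^*\big)^{-1}\text{ satisfies } Q_{ij}\le0\text{ for } i\ne j.
\]
For $\Lambda=I$ one has $Q=A^*A$. Throughout, an M-matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse has nonnegative entries.

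The penalties $\phi_i:\R\to[0,\infty)$ are continuous and vanish at $0$. We fix $\alpha\in(0,1]$ and assume that an integer $L\ge1$ and finite sets $T_i\subset\mathbb Q$ containing $0$ are given, such that
\[
\textbf{(C)}\
\begin{cases}
\text{(i)} & \text{on each component of $\R\setminus T_i$, $\phi_i$ is $C^2$ and $\phi_i''$ is concave;}\\
\text{(ii)} & |\phi_i'(t)|\le L(1+|t|^{\alpha-1})\text{ for } t\notin T_i;\\
\text{(iii)} & \text{$\phi_i$ and $\phi_i'$ can be evaluated at rational points to $k$ digits}\\
&\text{in time polynomial in $k$ and in the size of the point and of the data.}
\end{cases}
\]
The size of rational data is the length of their binary encoding. A \emph{$\delta$-minimizer} is a point whose value exceeds the global minimum by at most $\delta$. We may suppose that $\delta<1$ is a power of $1/2$. In this section ``polynomial'' means polynomial in the size of the data and in $\log(1/\delta)$, in the Turing model.

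\begin{remark}
The three penalties of \cite{GK} satisfy \textbf{(C)} for rational parameters. For $\phi(t)=\lambda|t|^\tau$ with fixed $\tau\in(0,1)$, take $T_i=\{0\}$ and $\alpha=\tau$; the function $\phi''(t)=-\lambda\tau(1-\tau)|t|^{\tau-2}$ is concave on both half-lines. SCAD and MCP are the even functions given, for $t>0$ and $\tau>1$, by
\[
\phi'(t)=\min\Big\{\lambda,\frac{(\lambda\tau-t)_+}{\tau-1}\Big\}\qquad\text{and}\qquad \phi'(t)=\Big(\lambda-\frac t\tau\Big)_+ ,
\]
so that $\phi''$ is piecewise constant. Further examples are $\log(1+|t|)$, $1-e^{-|t|}$ and, up to an additive constant, the regularized penalties of \cite{GK}.
\end{remark}

Let $x^0=(A^*A)^{-1}A^*b$ and $f=Q\Lambda x^0$. Under the constraint $\Lambda x=y$, the least squares term is minimized by $x(y)=x^0+(A^*A)^{-1}\Lambda^*(Qy-f)$, and $J(x(y))$ differs by a constant from
\begin{equation}\label{F}
F(y)=\frac12y^*Qy-f^*y+\sum_{i=1}^r\phi_i(y_i).
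\end{equation}
It is therefore enough to minimize $F$. This function is coercive, and we denote its minimum by $F^*$. By \textbf{(M)} it is submodular:
\begin{equation}\label{subm}
F(y\vee z)+F(y\wedge z)\le F(y)+F(z),
\end{equation}
where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

Since $F(0)=0$, every minimizer satisfies $|y|_2\le2\|Q^{-1}\|\,|f|_2$. We fix an integer $R\ge1$ of polynomial size that exceeds this bound, and replace $T_i$ by $(T_i\cap[-R,R])\cup\{\pm R\}$. By \textbf{(C)}(ii) we can compute an integer $L_1\ge1$ of polynomial size with
\begin{equation}\label{holder}
|F(y)-F(z)|\le L_1|y-z|_\infty^\alpha\qquad\text{for } y,z\in[-R,R]^r,\ |y-z|_\infty\le1 .
\end{equation}
In particular $F-F^*\le2RL_1$ on $[-R,R]^r$.

\subsection{Approximate convexity on cells}
A \emph{gap} is an interval between two consecutive points of some $T_i$. Let $P$ be the total number of gaps for $i=1,\dots,r$. Choose a polynomially bounded integer $D\ge1$ with $L_1(2^{-D}R)^\alpha\le\delta/16$, and set
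\[
\nu=80\,PDr^2 .
\]
In a gap $[a,a+2l]$ consider the intervals $[a+2^{-j}l,\,a+2^{1-j}l]$, $1\le j\le D$, and their mirror images about the midpoint. Divide each of them into $\nu$ equal closed parts. Together with the points of $T_i$, regarded as degenerate intervals, we obtain on the $i$-th axis intervals $I_{i,0},\dots,I_{i,N_i}$, numbered from left to right. They satisfy
\begin{equation}\label{whit}
\nu\,|I_{i,s}|\le\dist(I_{i,s},T_i),\qquad N+2\le5PD\nu,\quad\text{where } N=\sum_iN_i=P(2D\nu+1).
\end{equation}
For $k\in\Gamma=\prod_i\{0,\dots,N_i\}$ define the \emph{cell} $C_k=\prod_iI_{i,k_i}$ and
\[
v(k)=\min_{C_k}F-F^*\ge0 .
\]
If $y\in C_k$ and $z\in C_{k'}$, then $y\vee z\in C_{k\vee k'}$ and $y\wedge z\in C_{k\wedge k'}$. Hence $v$ is submodular on $\Gamma$, and since it is nonnegative,
\begin{equation}\label{subadd}
\max\{v(k\vee k'),\,v(k\wedge k')\}\le v(k)+v(k').
\end{equation}
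Every point of $[-R,R]^r$ lies within $2^{-D}R$ of a cell in the maximum norm. By \eqref{holder} we can therefore fix an index $k^*$, unknown to the algorithm, with
\begin{equation}\label{kstar}
v(k^*)\le\delta/16 .
\end{equation}

The next lemma is the main estimate. Gradients are taken with respect to the nondegenerate coordinates of the cell.

\begin{lem}\label{key}
For every cell $C_k$ and all $y,z\in C_k$,
\begin{equation}\label{keyineq}
(1-\nu^{-2})\big(F(y)-F^*+\nabla F(y)\cdot(z-y)\big)\le F(z)-F^* .
\end{equation}
\end{lem}

\begin{proof}
Let $g(s)=F(y+s(z-y))-F^*\ge0$. By \eqref{whit}, for $|s|<\nu$ each coordinate of $y+s(z-y)$ either is constant or stays in the interior of one gap. Thus $g''$ is concave on $(-\nu,\nu)$. So is
\[
\chi(s)=\int_0^1(1-\sigma)\,g''(\sigma s)\,d\sigma=\frac{g(s)-g(0)-sg'(0)}{s^2},
\]
and the last expression extends $\chi$ continuously to $s=\pm\nu$. Since $g(\pm\nu)\ge0$, the inequality
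\[
\chi(s)\ge-\nu^{-2}\big(g(0)+sg'(0)\big)
\]
holds at $s=\pm\nu$. Its right-hand side is affine, so it holds on $[-\nu,\nu]$. For $s=1$ it is \eqref{keyineq}.
\end{proof}

We shall use the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS}. Given $\eta>0$ and a separation oracle for a closed convex subset $K$ of a known ball, it returns in oracle-polynomial time either a point accepted by the oracle or an ellipsoid of volume at most $\eta$ that contains $K$. The following consequence is standard; compare \cite{NOR}.

\begin{lem}\label{ell}
Let $p$ assign to each rational point of $[0,1]^d$ a rational vector with $|p|_1\le G$, and let $0<\beta\le G$ be rational. With $p$ as an oracle, and in time polynomial in $d$ and in the sizes of $G$ and $\beta$, one can compute a list of points of $[0,1]^d$ with the following property: for every $z\in[0,1]^d$, some $y$ in the list satisfies $p(y)\cdot(z-y)\ge-\beta$.
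\end{lem}

\begin{proof}
Adding dummy variables, we may take $d\ge2$. Run the ellipsoid method with $\eta=\frac12(\beta/G)^d$. At a point outside the cube, cut with a violated facet. At a point $y$ of the cube, add $y$ to the list and cut with $p(y)$; if $p(y)=0$, stop, since the claim then holds. Suppose that some $z\in[0,1]^d$ has $p(y)\cdot(z-y)<-\beta$ for all listed $y$. Then every cut is valid for $K=\{z'\in[0,1]^d:|z'-z|_\infty\le\beta/G\}$, so the final ellipsoid contains $K$. This is impossible, because the volume of $K$ is at least $2\eta$.
\end{proof}

From now on we set $\beta=\delta/(48(N+2))$.

\begin{lem}\label{oracle}
For each $k\in\Gamma$ one can compute in polynomial time a rational point $y(k)\in C_k$ and a rational number $V(k)\ge F(y(k))$ such that $\tilde v(k):=V(k)-F^*$ satisfies
\begin{equation}\label{rel}
v(k)\le\tilde v(k)\le(1+2\nu^{-2})\,v(k)+3\beta .
\end{equation}
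\end{lem}

\begin{proof}
Rescale the nondegenerate sides of $C_k$ to $[0,1]$, and let $p$ approximate the gradient of $F$ in these coordinates with $\ell^1$-error at most $\beta$. The nondegenerate intervals avoid $0$ and their endpoints have polynomial size. Hence \textbf{(C)}(ii) provides a bound $G$ of polynomial size. Apply Lemma \ref{ell}, and let $z$ minimize $F$ on $C_k$. Some listed point $y$ has $\nabla F(y)\cdot(z-y)\ge-2\beta$, and \eqref{keyineq} gives
\[
F(y)-F^*\le(1+2\nu^{-2})\,v(k)+2\beta .
\]
At each listed point compute an upper bound for $F$ with error at most $\beta$. Let $V(k)$ be the least of these bounds and $y(k)$ the corresponding point.
\end{proof}

\subsection{Minimization over lattices of cells}
Estimate \eqref{rel} is accurate only where $v$ is small. We therefore search within sublattices of $\Gamma$ that consist entirely of such cells. For a nonempty $W\subset\Gamma$ put
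\[
\cD(W)=\{k\in\Gamma:\ \text{for all } i,j \text{ there is } w\in W \text{ with } w_i\ge k_i,\ w_j\le k_j\}.
\]
The description of sublattices through pairs of coordinates goes back to \cite{T76}.

\begin{lem}\label{lat}
$\cD(W)$ is a sublattice containing $W$, and $v\le r^2\max_Wv$ on $\cD(W)$. Its least element with $k_i\ge s$ and its greatest element with $k_j\le t$ are
\[
\underline w(i,s)=\bigwedge\{w\in W:w_i\ge s\},\qquad \overline w(j,t)=\bigvee\{w\in W:w_j\le t\}.
\]
If one of the sets in braces is empty, $\cD(W)$ has no element of the corresponding kind.
\end{lem}

\begin{proof}
Clearly $W\subset\cD(W)$. Let $k,k'\in\cD(W)$ and fix $i,j$. If $k_i\ge k_i'$, the vector $w$ that serves for $k$ also serves for $k\vee k'$. If $k_j\le k_j'$, it serves for $k\wedge k'$. By symmetry in $k,k'$, the set $\cD(W)$ is a sublattice. If $w^{ij}$ serves for $k$ and the pair $(i,j)$, then $k=\bigvee_i\bigwedge_jw^{ij}$, and \eqref{subadd} gives the bound on $v$. If $k_i\ge s$, then $w^{ij}_i\ge s$ and $w^{ij}_j\le k_j$ for every $j$, so that $\underline w(i,s)\le k$. The argument for $\overline w$ is symmetric.
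\end{proof}

The next lemma combines the greedy subgradient \cite{Lov} with the usual extension of a submodular function from a sublattice \cite{Sch}. What matters below is that the error grows only linearly with $N$.

\begin{lem}\label{sfm}
Suppose that $v\le\theta$ on $W$, and put $\xi=2\nu^{-2}r^2\theta+3\beta$. Let
\[
\cD'=\{k\in\cD(W):k_i\ge s,\ k_j\le t\}.
\]
If $W$ and $\theta$ have polynomial size, one can decide in polynomial time whether $\cD'$ is empty and, if it is not, compute $k\in\cD'$ with $\tilde v(k)\le\min_{\cD'}v+(N+2)\xi$.
\end{lem}

\begin{proof}
By Lemma \ref{lat}, $\cD'\ne\emptyset$ exactly when $\underline w(i,s)$ and $u=\overline w(j,t)$ exist and $\underline w(i,s)\le u$. Assume this, and let $M=r^2\theta$. On $\cD'$ we have $0\le v\le M$ and, by \eqref{rel}, $0\le\tilde v-v\le\xi$.

Let $E=\{(a,c):1\le a\le r,\ 1\le c\le u_a\}$ and $d=|E|\le N$. For $S\subset E$ set
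\[
\kappa(S)=\underline w(i,s)\vee\bigvee_{e\in S}\underline w(e),\qquad
\psi(S)=v(\kappa(S))+M\big(|\kappa(S)|_1-|S|\big),
\]
and define $\tilde\psi$ in the same way from $\tilde v$. The vector $\kappa(S)$ is the least $k\in\cD'$ with $k_a\ge c$ for all $(a,c)\in S$. Therefore
\[
\kappa(S\cup S')=\kappa(S)\vee\kappa(S'),\qquad \kappa(S\cap S')\le\kappa(S)\wedge\kappa(S').
\]
The function $v(k)+M|k|_1$ is submodular and nondecreasing on $\cD'$, so $\psi$ is submodular. Moreover $\psi(S)\ge v(\kappa(S))$, and $\psi(S)=v(k)$ if $S=\{(a,c)\in E:c\le k_a\}$ with $k\in\cD'$. Thus $\min\psi=\min_{\cD'}v$.

Given $y\in[0,1]^E$, number the elements of $E$ so that $y_{e_1}\ge\dots\ge y_{e_d}$, and put $S_l=\{e_1,\dots,e_l\}$ and
\[
q_{e_l}=\psi(S_l)-\psi(S_{l-1}),\qquad p(y)_{e_l}=\tilde\psi(S_l)-\tilde\psi(S_{l-1}).
\]
The vector $p(y)$ is computable, since $F^*$ cancels, and $|p(y)-q|_\infty\le\xi$. Summation by parts shows that $\psi(\emptyset)+q\cdot y$ is a convex combination of $\psi(S_0),\dots,\psi(S_d)$. Submodularity gives $\psi(\emptyset)+q\cdot\mathbf 1_S\le\psi(S)$ for all $S$.

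Apply Lemma \ref{ell} to $p$ with tolerance $\xi$ and $G=N((N+1)M+\xi)$. Let $z$ be the indicator vector of a minimizer of $\psi$. Some listed $y$ satisfies $p(y)\cdot(z-y)\ge-\xi$, and for this point
\[
\min_l\psi(S_l)\le\psi(\emptyset)+q\cdot y\le\psi(\emptyset)+q\cdot z+(N+1)\xi\le\min_{\cD'}v+(N+1)\xi .
\]
Since $\tilde v(\kappa(S_l))\le\psi(S_l)+\xi$, it suffices to return the vector with the least value of $V$ among all $\kappa(S_l)$ encountered.
\end{proof}

\subsection{A globally convergent algorithm}
The procedure keeps a list $W$ of cells and a bound $\theta$ on their excess energy. Each pass halves the bound.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $W$ consist of all $k\in\Gamma$ with at most one nonzero entry, and let $\theta=2RL_1$.
\item For all $i,j$, all $0\le s\le N_i$ and all $0\le t\le N_j$, apply Lemma \ref{sfm}. Let $W'$ be the set of outputs.
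\item Replace $W$ by $\{k\in W':V(k)\le\min_{W'}V+\theta/4\}$, and then $\theta$ by $\theta/2$.
\item If $\theta>\delta$, go to (2). Otherwise return $x(y(k))$ for any $k\in W$.
\end{enumerate}

\begin{theorem}\label{main}
Assume \textbf{(M)} and \textbf{(C)}. Then Algorithm 1 returns a rational $\delta$-minimizer of \eqref{P} in time polynomial in the size of the data and in $\log(1/\delta)$.
\end{theorem}

\begin{proof}
We show that whenever step (2) is entered,
\begin{equation}\label{inv}
k^*\in\cD(W)\qquad\text{and}\qquad v\le\theta\ \text{ on } W .
\end{equation}
This holds initially, because $\cD(W)=\Gamma$ and $v\le2RL_1$. Assume \eqref{inv} and $\theta>\delta$. By \eqref{whit}, \eqref{kstar} and the choice of $\nu$ and $\beta$,
\begin{equation}\label{budget}
v(k^*)+(N+2)\xi\le\frac\delta{16}+\frac{10PDr^2}{\nu}\,\theta+\frac\delta{16}\le\frac\theta4 .
\end{equation}
For each pair $i,j$, the call with $s=k^*_i$ and $t=k^*_j$ has $k^*\in\cD'$. It therefore returns some $w^{ij}$ with
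\[
w^{ij}_i\ge k^*_i,\qquad w^{ij}_j\le k^*_j,\qquad \tilde v(w^{ij})\le\theta/4 .
\]
Hence $0\le\min_{W'}\tilde v\le\theta/4$. It follows that step (3) retains all the $w^{ij}$, and that every retained $k$ satisfies $v(k)\le\tilde v(k)\le\theta/2$. This proves \eqref{inv} for the next pass. It also shows that the final cell satisfies $F(y(k))-F^*\le\tilde v(k)\le\delta$.

There are $\lceil\log_2(2RL_1/\delta)\rceil$ passes. Each makes at most $(N+r)^2$ calls to Lemma \ref{sfm}, and the same number bounds $|W|$. Since $N$ is polynomially bounded, so is the running time.
\end{proof}

\begin{remark}
The exponent $2$ in \eqref{keyineq} is what makes \eqref{budget} possible: refining the partition multiplies $N$ by $\nu$ and divides the relative error by $\nu^2$. The proof of Lemma \ref{key} uses $F\ge F^*$ only on products of gaps. Hence the theorem also holds under the non-interpenetration constraint $\Lambda x\ge0$, with $[0,R]^r$ in place of $[-R,R]^r$.
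\end{remark}

\section{Application to quasi-static cohesive fracture}\label{sec3}

We take the two-dimensional model of \cite{GK}, with the boundary condition imposed exactly. The halves $\Omega^-$ and $\Omega^+$ of a square specimen are copies of the grid $\{0,\dots,n_0\}\times\{0,\dots,2n_0\}$, $n_0\ge2$. The first index of a node $(i,j)^\pm$ is its distance from the crack. The displacement $u$ takes prescribed rational values $g$ at the nodes with $i=n_0$ or $j\in\{0,2n_0\}$. The crack has $r=2n_0-1$ \emph{sites}, and the energy is
\begin{equation}\label{E}
\cE(u)=\frac12\sum_{e=\{p,q\}}c_e\,(u_p-u_q)^2+\sum_{j=1}^{r}\phi\big(u^+_{0j}-u^-_{0j}\big).
\end{equation}
The first sum runs over the edges of both grids, and the rational numbers $c_e>0$ describe the material. This is a problem of the form \eqref{P}, in which $A^*A$ is the stiffness matrix and $\Lambda$ is the jump. The stiffness matrix is always an M-matrix, but $Q$ need not be one.

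\subsection{Symmetric and layered specimens}\label{sub31}
We call the specimen \emph{symmetric} if there is $\gamma>0$ such that each edge of $\Omega^-$ has $\gamma$ times the coefficient of its mirror image in $\Omega^+$. We call it \emph{layered} if, for positive numbers $a_i^\pm,\hat a_i^\pm,b_j,\hat b_j$, the edges $\{(i,j),(i+1,j)\}^\pm$ have coefficients $a_i^\pm b_j$ and the edges $\{(i,j),(i,j+1)\}^\pm$ have coefficients $\hat a_i^\pm\hat b_j$. The profiles on the two sides of a layered specimen need not be related.

\begin{proposition}\label{spec}
Symmetric and layered specimens satisfy \textbf{(M)}. Consequently, for every boundary datum and every cohesive law satisfying \textbf{(C)}, a $\delta$-minimizer of \eqref{E} can be computed in time polynomial in the size of the data and in $\log(1/\delta)$.
\end{proposition}

\begin{proof}
In the symmetric case let $K$ be the stiffness matrix of $\Omega^+$. Split it into blocks according to the lip nodes ($0$) and the other free nodes ($I$). Then
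\[
Q=\frac{\gamma}{1+\gamma}\big(K_{00}-K_{0I}K_{II}^{-1}K_{I0}\big).
\]
Since $K_{0I}\le0$ and $K_{II}^{-1}\ge0$ entrywise, \textbf{(M)} holds.

In the layered case $A^*A=K\otimes B+M\otimes\Delta$ and $\Lambda=d^*\otimes I$. Here $K$ is positive definite, $B$ and $M$ are diagonal and positive, $\Delta$ is the M-matrix of a weighted Dirichlet Laplacian along the crack, and $d\ne0$. Put $\tilde\Delta=B^{-1/2}\Delta B^{-1/2}$. Diagonalizing $M^{-1/2}KM^{-1/2}$ we find
\[
Q^{-1}=B^{-1/2}s(\tilde\Delta)B^{-1/2},\qquad s(z)=d^*(K+zM)^{-1}d=\sum_{l=1}^m\frac{\omega_l}{z+\kappa_l},
\]
with $\omega_l>0$ and distinct $\kappa_l>0$. We now use a classical property of Stieltjes functions \cite{SSV}. As $s'<0$ away from the poles, $s$ has one simple zero $-\mu_l<0$ between any two consecutive poles, and by degree it has no others. The residue of $1/s$ there is $1/s'(-\mu_l)<0$. Thus
\[
\frac1{s(z)}=\rho_0z+\rho-\sum_{l=1}^{m-1}\frac{\rho_l}{z+\mu_l},\qquad \rho_0,\dots,\rho_{m-1}>0,\quad\rho\in\R .
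\]
Each $\tilde\Delta+\mu_lI$ is an M-matrix and has a nonnegative inverse. Hence $s(\tilde\Delta)^{-1}$, and with it $Q$, has nonpositive off-diagonal entries. The last assertion follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
The same proof applies to a plane crack in any dimension. The homogeneous and the two-material specimens of \cite{GK} are covered, while the specimen whose two halves are graded differently along the crack belongs to neither class. Since Theorem \ref{main} allows a different law at each site, it also covers a time step with linear unloading from the largest previous opening.
\end{remark}

\subsection{Opening times and the monotone scheme for the power law}\label{sub32}
Let $\phi(s)=\lambda|s|^\tau$ with fixed rational $\tau\in(0,1)$, and let the boundary datum be $tg$, $0\le t\le T$, with $T$ rational. The reduced energy at time $t$ is
\[
F_t(y)=\frac12y^*Qy-tf^*y+\lambda\sum_{i=1}^r|y_i|^\tau .
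\]
We say that the load is \emph{opening} if $f_i>0$ for all $i$.

For a symmetric specimen, $f=\frac\gamma{1+\gamma}(\zeta_0-K_{0I}K_{II}^{-1}\zeta_I)$, where $\zeta$ is the load vector produced in $\Omega^+$ by the boundary values $g^+-g^-$. The entries of $K_{II}^{-1}$ are positive. The load is therefore opening if $g^+\ge g^-$, with strict inequality for $i=n_0$. This is the case for the datum $g_1$ of \cite{GK}.

Put $\ell=\min\{1,\lambda\tau(1-\tau)/\max_iQ_{ii}\}$. For a set $S$ of sites, the monotone scheme of \cite{GK}, with the other sites kept closed, reads in the reduced variables
\begin{equation}\label{mono}
\big(Q_{SS}+W(y^k)\big)y^{k+1}=tf_S,\qquad W(y)=\diag\big(\lambda\tau\max\{\eps,|y_i|\}^{\tau-2}\big).
\end{equation}

\begin{theorem}\label{evol}
Assume \textbf{(M)} and let the load be opening. There are times $t_1,\dots,t_r\in[0,T]$ with the following properties.
\begin{enumerate}
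\item[(i)] For $t\in[0,T]\setminus\{t_1,\dots,t_r\}$, the function $F_t$ has a unique global minimizer $y(t)$. It is nonnegative and nondecreasing in $t$, and its support is $S(t)=\{i:t_i<t\}$.
\item[(ii)] The times $t_i$ can be computed within $\delta$ in time polynomial in the size of the data and in $\log(1/\delta)$.
\item[(iii)] Let $t$ be as in (i), with $S=S(t)\ne\emptyset$, and write $y=y(t)_S$. For $0<\eps\le\ell$ and $y^0=tQ_{SS}^{-1}f_S$, the iterates \eqref{mono} decrease to $y$. In the norm $\|h\|^2=h^*W(y)h$,
\[
\|y^{k+1}-y\|\le\frac{2-\tau}{2-\tau+\mu}\,\|y^k-y\|,\qquad \mu=\frac{1-\tau}6\,\frac{\min_{i\in S}y_i^\tau}{\sum_{i\in S}y_i^\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a quantitative form of Topkis' comparison argument \cite{T78}. Let $s<t$, let $y$ be a $\delta_1$-minimizer of $F_s$ and let $z$ be a $\delta_2$-minimizer of $F_t$. By \eqref{subm},
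\[
F_s(y\wedge z)+F_t(y\vee z)\le F_s(y)+F_t(z)-(t-s)f^*(y-z)_+ ,
\]
and hence
\begin{equation}\label{comp}
(t-s)f^*(y-z)_+\le\delta_1+\delta_2 .
\end{equation}
In particular, global minimizers at different times are ordered. They are nonnegative, since $0$ is the only minimizer of $F_0$. Let $t_i$ be the supremum of the times in $[0,T]$ at which some minimizer has $y_i=0$. Then every minimizer has $y_i=0$ if $t<t_i$, and $y_i>0$ if $t>t_i$. This proves (i) except for uniqueness.

If $y_i>0$ at a minimizer, the second-order condition in the $i$-th coordinate gives, as in \cite{CXY}, $Q_{ii}\ge\lambda\tau(1-\tau)y_i^{\tau-2}$. Therefore
\begin{equation}\label{low}
y_i=0\quad\text{or}\quad y_i\ge\ell .
\end{equation}

To prove (ii), suppose that $t_i\in[a,a+4h]\subset[0,T]$, and put $t=a+2h$. Use Theorem \ref{main} to compute an $(hf_i\ell/3)$-minimizer $z$ of $F_t$. If $z_i\ge\ell/2$, then by \eqref{comp} every minimizer at time $t+h$ has $y_i\ge z_i-\ell/3>0$, so that $t_i\le t+h$. If $z_i<\ell/2$, every minimizer at time $t-h$ has $y_i\le z_i+\ell/3<\ell$. Then $y_i=0$ by \eqref{low}, and $t_i\ge t-h$. In both cases the interval shrinks by the factor $3/4$. Starting from $[0,T]$, logarithmically many repetitions give (ii).

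For (iii), let $y$ be the restriction to $S$ of any global minimizer, and drop the index $S$. Write $W=W(y)$. By \eqref{low} and $\eps\le\ell$, stationarity means $(Q+W)y=tf$. For diagonal matrices $0\le W'\le W''$,
\[
(Q+W')^{-1}f-(Q+W'')^{-1}f=(Q+W')^{-1}(W''-W')(Q+W'')^{-1}f\ge0 .
\]
Hence the iteration preserves the order of nonnegative vectors, and $y\le y^0$, $y^1\le y^0$. By induction $y\le y^{k+1}\le y^k$. Put $e^k=y^k-y\ge0$. Since $\phi'$ is convex on $(0,\infty)$ and $\phi''(y_i)=-(1-\tau)W_{ii}$,
\begin{align*}
(Q+W)e^{k+1}&=\big(W-W(y^k)\big)y^{k+1}\le\big(W-W(y^k)\big)y^k\\
&=We^k+\phi'(y)-\phi'(y^k)\le(2-\tau)We^k .
\end{align*}
Consequently
\begin{equation}\label{err}
0\le e^{k+1}\le(2-\tau)(Q+W)^{-1}We^k .
\end{equation}
Now let $h$ satisfy $\max_i|h_i|/y_i=1$. The binomial coefficients $\binom\tau{2j}$, $j\ge1$, are negative, so
\[
(1+s)^\tau+(1-s)^\tau-2\le-\tau(1-\tau)\big(s^2+s^4/6\big)\qquad\text{for }|s|\le1 .
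\]
Global minimality gives $F_t(y+h)+F_t(y-h)\ge2F_t(y)$, and therefore
\[
h^*Qh\ge(1-\tau)h^*Wh+\frac{1-\tau}6\,\lambda\tau\min_iy_i^\tau\ge(1-\tau+\mu)\,h^*Wh ,
\]
where we used $h^*Wh\le\lambda\tau\sum_iy_i^\tau$. By homogeneity, $Q-(1-\tau+\mu)W$ is positive semidefinite. The matrix $(Q+W)^{-1}W$ is self-adjoint for $\|\cdot\|$, and its eigenvalues lie in $(0,(2-\tau+\mu)^{-1}]$. As $W$ is diagonal, \eqref{err} yields the stated rate. Finally, the iterates do not depend on the minimizer that was chosen, which proves uniqueness in (i).
\end{proof}

\begin{remark}
The restriction to $S(t)$ cannot be omitted. For $\frac12(y-3)^2+4|y|^{1/2}$ and any $\eps\le1$, the scheme started at $y^0=3$ decreases to the stationary point $y=1$. The value there is $6$, whereas the value at $0$ is $9/2$.
\end{remark}

\subsection{General inhomogeneous specimens}\label{sub33}
In a symmetric specimen the material of one half is arbitrary. We now show that the problem becomes intractable when the two halves can be chosen independently.

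\begin{theorem}\label{hard}
Let $\phi$ be the $\ell^\tau$ penalty with $0<\tau<1$, SCAD or MCP, with fixed rational parameters. It is NP-hard to compute a $\frac12$-minimizer of \eqref{E}, even if the numerators and denominators of all $c_e$ and of all boundary values are bounded by a polynomial in $n_0$. Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm for these instances is polynomial in $n_0$ and $1/\delta$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Exact Cover} \cite{Karp}: given $(m_{ji})\in\{0,1\}^{q\times p}$ without zero rows or columns, decide whether some $\chi\in\{0,1\}^p$ satisfies $\sum_im_{ji}\chi_i=1$ for all $j$. Polynomial bounds refer here to $p+q$.

\emph{Step 1: bistable bars.} There are an integer $a_0\ge1$ and a rational $c\in(0,\frac12]$, depending only on $\phi$, with the following property. For each integer $a\ge a_0$ there are $w,k>0$ such that $U(d)=w\phi(d)+\frac12kd^2-d$ vanishes on $Z=\{0,a\}$ and
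\begin{equation}\label{well}
U(d)\ge\frac ca\,\dist(d,Z)^2\qquad\text{for all } d\in\R .
\end{equation}
For the $\ell^\tau$ penalty take $w=a^{1-\tau}/(\lambda(2-\tau))$ and $k=2(1-\tau)/((2-\tau)a)$. Then $U(d)=aU_1(d/a)$, where
\[
U_1(s)=\frac{|s|^\tau+(1-\tau)s^2}{2-\tau}-s .
\]
By the weighted arithmetic-geometric mean inequality, $U_1$ is positive except for its zeros $0$ and $1$. It behaves like a multiple of $|s|^\tau$ at $0$ and of $s^2$ at infinity, and $U_1''(1)=1-\tau>0$. This gives \eqref{well}.

SCAD and MCP are constant beyond $t_0=\lambda\tau$. Take $a_0\ge2t_0$, $w=a/(2\phi(t_0))$ and $k=1/a$. For $d\ge t_0$ we get $U(d)=(d-a)^2/(2a)$. For $d\le t_0$, concavity on $[0,t_0]$ gives $w\phi(d)\ge d$, so that $U(d)\ge d^2/(2a)$.

A bar with energy $w\phi(d)+\frac12kd^2$ at elongation $d$ is called a \emph{switch} of length $a$. A \emph{spring} of length $a$ has $w=0$ and $k=1/a$. For a spring we put $Z=\{a\}$ and $U(d)=\frac12kd^2-d+\frac a2$, so that \eqref{well} holds again.

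\emph{Step 2: a network.} We build rows $0,\dots,h$. Each row is a chain of bars, whose ends are called joints. Some joints of consecutive rows are \emph{tied}. A \emph{token} is a pair $(i,j)$ with $m_{ji}=1$, and it is represented by a switch of length $a_0j$.
\begin{itemize}
\item Row $0$ has $p$ switches, the $i$-th of length $a_0\sum_jjm_{ji}$.
\item Row $1$ lists the tokens in order of increasing $i$. The ends of the group with index $i$ are tied to the ends of the $i$-th switch of row $0$.
\item The following rows sort the tokens by increasing $j$. Each arises from the previous one by exchanging two adjacent tokens with different $j$. All corresponding joints of the two rows are tied, except the joint between the exchanged tokens.
\item The last row has $q$ springs, the $j$-th of length $a_0j$. Its ends are tied to the ends of the group with index $j$ in the sorted row.
\end{itemize}
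The number $n_1$ of bars, the number $n_2$ of joints and the largest length $\bar a$ are polynomially bounded.

A \emph{state} assigns real values to the joints, equal on tied joints, with the values $0$ and $\ell_0=a_0(1+\dots+q)$ at the first and last joint of row $0$. Let $d_e$ be the increment along the bar $e$. Every row has total elongation $\ell_0$, so the energy of a state is
\[
E=\sum_e\Big(w_e\phi(d_e)+\frac12k_ed_e^2\Big)=E_0+\sum_eU_e(d_e),\qquad E_0=\Big(h+\frac12\Big)\ell_0 .
\]
An exact cover $\chi$ gives a state with $E=E_0$ and values in $[0,\ell_0]$: elongate each spring by its length, and each switch with index $i$ by $\chi_i$ times its length.

Conversely, suppose that a state has $\dist(d_e,Z_e)<1/(2n_1)$ for all $e$. Between two consecutive ties of adjacent rows, the sums of the elongations in the two rows agree. These equations remain true after each $d_e$ is rounded to $Z_e\subset\mathbb Z$. Call a switch open if its rounded elongation is nonzero, and let $\chi_i\in\{0,1\}$ indicate whether the $i$-th switch of row $0$ is open. In row $1$, a token $(i,j)$ is then open exactly when $\chi_i=1$. An exchange preserves this property, because $0,j,j',j+j'$ are distinct for $j\ne j'$. The last row gives $\sum_im_{ji}\chi_i=1$ for all $j$. By \eqref{well}, if there is no exact cover, every state therefore has
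\[
E\ge E_0+\gamma,\qquad \gamma=c/(4n_1^2\bar a).
\]

\emph{Step 3: integer weights.} Choose a polynomially bounded integer $\Theta$ with $\Theta\gamma\ge2n_1\phi(\bar a)+3$. Choose integers $K_e\in[\Theta w_e,\Theta w_e+2]$, with $K_e=0$ for springs. Put
\[
E_\Theta=\sum_e\Big(K_e\phi(d_e)+\frac\Theta2k_ed_e^2\Big),\qquad E_1=\Theta(E_0+\gamma)-3 .
\]
The state given by an exact cover has $E_\Theta\le E_1$. If there is no exact cover, every state has $E_\Theta\ge\Theta E\ge E_1+3$.

\emph{Step 4: the specimen.} Number the joints $1,\dots,n_2$ row after row, traversing even rows forwards and odd rows backwards. The ties between two consecutive rows then form nested pairs. Assign the ties between rows $l$ and $l+1$ to $\Omega^+$ if $l$ is even, and to $\Omega^-$ if $l$ is odd.

Starting from the first site, lay out consecutive blocks of sites $G_1,H_1,G_2,H_2,\dots,G_{n_2}$. Each $G_s$ has $K_0$ sites, where $K_0$ is chosen below. The block $H_s$ has $K_e$ sites if a bar $e$ connects the joints $s$ and $s+1$, and it is empty otherwise; also $H_0=H_{n_2}=\emptyset$. Let $n_0$ be the total number of sites in these blocks. Joint $s$ is represented by two \emph{patches}: the lip nodes of $\Omega^-$ along $G_s\cup H_s$, and the lip nodes of $\Omega^+$ along $H_{s-1}\cup G_s$. Thus the sites of $G_s$ bond the two patches of joint $s$, and those of $H_s$ bond joint $s$ to joint $s+1$.

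The following edges are called \emph{rigid} and receive the coefficient $1/\omega$.
\begin{itemize}
\item The lip edges inside a patch.
\item For each tie $s<s'$, the edges of a path in the half assigned to it. The path leaves the lip perpendicularly at the first site of $G_s$, runs parallel to the crack at distance $s'-s$, and returns perpendicularly at the first site of $G_{s'}$.
\item For the first and the last joint $s$ of row $0$, the edges of the straight path in $\Omega^-$ from the first site of $G_s$ to the side $i=n_0$.
\end{itemize}
These paths are pairwise disjoint, because two ties in one half are nested or have disjoint ranges, and row $0$ has no ties in $\Omega^-$. If a bar $e$ connects $s$ and $s+1$, the lip edge of $\Omega^-$ between their patches receives the coefficient $\Theta k_e$. All remaining edges receive the coefficient $\omega$. The boundary value is $\ell_0$ at the end of the second straight path and $0$ elsewhere.

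It remains to fix $K_0$ and $\omega$. Put $\sigma=(E_1+2)/(K_0\phi(1))$ and $\sigma'=6n_2\sigma$. We choose $K_0$ so large that $\sigma<1$ and
\begin{equation}\label{small}
\sum_e\Big(K_e\phi(\sigma')+\sigma'\sqrt{2\Theta k_e(E_1+2)}+\frac\Theta2k_e\sigma'^2\Big)<1 .
\end{equation}
Let $n_3$ be the number of edges of the specimen. We then choose the integer $1/\omega$ so large that
\[
\omega n_3\ell_0^2\le2,\qquad n_3\sqrt{2\omega(E_1+2)}\le\sigma .
\]
Since $\phi$ is H\"older continuous at $0$, polynomially bounded values of $K_0$ and $1/\omega$ suffice.

\emph{Step 5: comparison of the energies.} Suppose that an exact cover exists. Give each patch and each path the value of its joint in the corresponding state, and set $u=0$ elsewhere. Then
\[
\cE(u)\le E_1+\tfrac12\omega n_3\ell_0^2\le E_1+1 .
\]

Conversely, let $\cE(u)\le E_1+2$. On each connected union of patches and rigid paths, $u$ oscillates by at most $\sigma$, and there are at most $2n_2$ such components. Since $\phi(t)\ge\phi(1)\min\{|t|,1\}$, each $G_s$ contains a site with jump at most $\sigma$ in modulus. Hence $u$ oscillates by at most $3n_2\sigma$ on the patches and paths belonging to one class of tied joints. Assign to each class one of these values, taking the boundary value for the two classes that reach the boundary. This defines a state. Its elongations differ, up to sign, by at most $\sigma'$ from the jumps on the blocks $H_s$ and from the increments along the edges with coefficient $\Theta k_e$. Those increments are at most $\sqrt{2(E_1+2)/(\Theta k_e)}$ in modulus. By the subadditivity of $\phi$ and \eqref{small}, the state has
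\[
E_\Theta<\cE(u)+1\le E_1+3 ,
\]
so an exact cover exists.

A $\frac12$-minimizer thus has energy at most $E_1+\frac32$ if there is an exact cover, and more than $E_1+2$ otherwise. Evaluating its energy decides the instance.
\end{proof}

\section{Conclusions}
Under the M-matrix condition, least squares problems with the $\ell^\tau$ penalty, and with the other penalties satisfying \textbf{(C)}, can be minimized globally at a cost polynomial in the number of digits required. For a prescribed cohesive crack the complexity depends on the material. Symmetric and layered specimens are tractable, and general planar specimens are strongly NP-hard. For the power law under an opening load, the only global information that the monotone scheme lacks is the list of opening times, and this list can be computed to any accuracy in polynomial time.

Algorithm 1 uses two nested ellipsoid methods and serves to establish the complexity bound; we make no claim about its practical speed. We also leave open whether Theorem \ref{main} extends to all piecewise analytic penalties, and whether Theorem \ref{hard} holds for materials of bounded contrast.

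\end{document}
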